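# Modified Treatment Policies Under Stable Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying modified treatment policy (MTP) acts on the treatment a subject would naturally take after earlier treatments have been modified. Its effect therefore depends on how much of the persistence in observed treatment is causal. Parallel trends in the outcome do not reveal this, and the difference-in-differences formula of Shahn (2025) can have the wrong sign in a two-way fixed effects model. We prove that every MTP for a continuous treatment, along with its blip functions, is nonparametrically identified under two further conditions. First, treatment is an increasing function of shocks that are exchangeable over time. Second, a single baseline variable, such as the pre-treatment outcome, satisfies an observable relevance condition. That variable may be binary, the confounder may have any dimension, and treatment may depend on its whole history in a different way at each time. No instrument or completeness condition is needed. Covariates and outcomes may be modeled in the same way, which permits feedback and removes the need for parallel trends. We also give a closed-form identification formula, counterexamples to the natural weakenings of our assumptions, and estimation procedures.

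## 1 Introduction

Modified treatment policies, such as "prescribe 20% less than you otherwise would", assign treatment as a function of its natural value (Robins et al., 2004; Haneuse and Rotnitzky, 2013). Without unmeasured confounding, their time-varying effects are identified by the extended g-formula (Richardson and Robins, 2013; Young et al., 2014) and can be estimated robustly (Díaz et al., 2023). With unmeasured confounding, parallel trends assumptions identify effects of static and dynamic regimes (Shahn et al., 2022; Renson et al., 2023; Dukes et al., 2026). Shahn (2025) introduced structural nested mean models (SNMMs) for MTPs, together with a parallel trends assumption meant to bring MTPs within reach of difference-in-differences (DiD).

Richardson and Robins (2013) and Young et al. (2014) noted an obstacle that is special to MTPs. An unmeasured common cause of successive treatments can spoil their identification even when all static regimes are identified. The unit effect of a DiD model is typically such a cause. To evaluate an MTP one must then separate state dependence in treatment from unobserved heterogeneity (Heckman, 1981).

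We show that this can be done nonparametrically, using the baseline outcome level that DiD discards. If confounding is stable over time, the *order* of a subject's treatment shocks carries no information about her baseline outcome. We prove that only one way of extracting shocks from the observed treatments has this property. Two candidates would define two reflections of the plane, and a topological argument forces their composition to be the identity.

The closest work is in panel econometrics. Our model is a dynamic relative of changes-in-changes (Athey and Imbens, 2006). Altonji and Matzkin (2005) use exchangeability in static nonseparable panels. The linear ancestor of our baseline variable is a regressor whose correlation with the unit effect is constant over time (Arellano and Bover, 1995). For nonlinear dynamic models, existing approaches give bounds (Chernozhukov et al., 2013; Torgovitsky, 2019), invert integral operators under completeness conditions (Hu and Shum, 2012; Arellano et al., 2017), or use a parametric outcome density (Bonhomme et al., 2025). We obtain point identification with neither completeness nor a parametric model, under assumptions that are not nested with theirs. Torgovitsky (2015) and D'Haultfœuille and Février (2015) also identify a function from a binary variable by dynamical arguments. Their variable is independent of the shocks, whereas ours must be dependent on them.

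Section 2 sets out the model and shows why parallel trends are not enough. Section 3 contains the identification results, of which Theorem 3 is the main one. Section 4 treats estimation, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Notation, MTPs, and SNMMs

At each time $t=0,\dots,K$ we record $L_t$ and then $X_t=(X_t^1,\dots,X_t^d)\in\mathbb R^d$. The vector $X_t$ contains the treatment $A_t$ and any confounded variables that influence later treatment. On a first reading one may take $X_t=A_t$. The baseline covariates $L_0$ are arbitrary. For $t\ge1$, $L_t$ holds covariates that the confounder does not affect directly.

Overbars denote histories, and $H_t=(\bar L_t,\bar X_{t-1})$. The outcome $Y_t$ is either a coordinate of $X_t$ or is recorded separately, before $X_t$, for $t\le K+1$. We also observe a baseline variable $B$, not included in $H_t$, which we call the *anchor*. In DiD applications, $B=Y_0$. Both $B$ and $L_t$ take values in Polish spaces and may be discrete.

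An MTP $g$ is a sequence of measurable maps $g_t(h,x)$ that alter the treatment coordinates of $x$. Under $g$, the natural value $X_t(g)$ and the received value $X_t^+(g)$ evolve as

$$
\begin{aligned}
X_t^j(g)&=f_t^j\big(H_t(g),V_t^j\big), & X_t^+(g)&=g_t\big(H_t(g),X_t(g)\big),\\
L_{t+1}(g)&\sim q_t\big(\cdot\mid H_t(g),X_t^+(g)\big), & H_{t+1}(g)&=\big(H_t(g),X_t^+(g),L_{t+1}(g)\big),
\end{aligned}\tag{1}
$$

starting from $H_0(g)=L_0$. The shocks $V_t^j$ are unobserved, and their dependence is the unmeasured confounding. Each draw from $q_t$ uses randomness independent of $(L_0,B,\bar V_K)$ and of earlier draws. The observed data arise from $g_t(h,x)=x$. The functions $f_t$, the kernels $q_t$ and the law of the shocks are all unknown.

Let $g^{(t)}$ leave treatment alone before time $t$ and follow $g$ from then on. We assume that the outcomes under these regimes are integrable, and that $Y_k(g^{(t)})=Y_k$ for $k\le t$. The blip functions of Shahn (2025) are

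$$
\gamma^g_{tk}(H_t,X_t)=E\big[Y_k(g^{(t+1)})-Y_k(g^{(t)})\mid H_t,X_t\big],\qquad t<k.
$$

Telescoping gives $E[Y_k(g)]=E[Y_k-\sum_{t<k}\gamma^g_{tk}(H_t,X_t)]$.

When the outcome is not a coordinate of $X_t$, we use the following assumption.

**Parallel trends.** There are continuous functions $m_t$ such that, for each $\tilde g\in\{g^{(0)},\dots,g^{(K+1)}\}$,

$$
E\big[Y_{t+1}(\tilde g)-Y_t(\tilde g)\mid H_t(\tilde g),\bar X_t(\tilde g)\big]=m_t\big(H_t(\tilde g),X_t^+(\tilde g)\big).\tag{2}
$$

That is, subjects with the same covariates and received treatments have the same expected trend, whatever their natural treatments were.

**Example 1 (Two-way fixed effects).** Let $U,\eta_0,\eta_1,\epsilon_0,\epsilon_1,\epsilon_2$ be independent standard normals, let $V_t=U+\eta_t$, and set

$$
A_0=V_0,\qquad A_1=\rho A_0+V_1,\qquad Y_k=U+\sum_{t<k}\beta_tA_t+\epsilon_k .
$$

Then (2) holds. Adding $\delta$ to the natural treatment at both times changes $E[Y_2]$ by

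$$
\delta\{\beta_0+\beta_1(1+\rho)\}.
$$

The formula in Section 4.2 of Shahn (2025) uses the observed regression $E[A_1\mid A_0]=(\rho+\tfrac12)A_0$, and returns $\delta\{\beta_0+\beta_1(\tfrac32+\rho)\}$. For $(\rho,\beta_0,\beta_1)=(0,-5,4)$, the truth is $-\delta$ and the formula gives $+\delta$. The reason is that the MTP parallel trends assumption of that paper fails here: its two sides differ by $\beta_1\delta/2$.

No other formula based on (2) alone can succeed. For any $\rho'$, the equation $A_1=\rho'A_0+V_1'$ with $V_1'=V_1+(\rho-\rho')V_0$ produces the same data and satisfies (2). If $\beta_1\delta\ne0$, every real number is a possible value of the effect.

## 3 Identification Under Stable Selection

We add two structural assumptions.

**(A1) Monotonicity.** Each $f_t^j$ is continuous, and $f_t^j(h,\cdot)$ is an increasing bijection of $\mathbb R$. We write $r_t^j(h,\cdot)$ for its inverse, which is then jointly continuous.

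**(A2) Stable selection.** For each $j$, permuting $V_0^j,\dots,V_K^j$ leaves the law of $(L_0,B,\bar V_K)$ unchanged.

Applying $f_0^j(L_0,\cdot)$ to every $V_t^j$ preserves both assumptions. We use this to fix the scale of the shocks, so that $V_0=X_0$.

To interpret (A2), let $U$ be a time-invariant variable of any dimension that includes $(L_0,B)$. Suppose that, given $U$, the shocks are independent with $V_t^j\sim G_U^j$. Then (A2) holds, and

$$
P(X_t^j\le x\mid H_t,U)=G_U^j\{r_t^j(H_t,x)\}.
$$

Each subject has her own distribution $G_U^j$. Time and history may distort the scale in any continuous increasing way. What stays fixed is the probability–probability plot comparing any two types of subject. The anchor may affect $G_U^j$ directly.

### 3.1 Two Time Points

Take $d=K=1$ with no covariates, and write $X=(X_0,X_1)$. Call a function $r$ *admissible* if it is continuous, each $r(x_0,\cdot)$ is an increasing bijection of $\mathbb R$, and

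$$
\big(B,\,X_0,\,r(X)\big)\overset{d}{=}\big(B,\,r(X),\,X_0\big).\tag{3}
$$

Under (A1) and (A2), the true $r_1$ is admissible.

**Theorem 1 (Uniqueness of exchangeable shocks).** *Suppose that $X$ has support $\mathbb R^2$. Suppose also that the law of $B$ given $X=(x_0,x_1)$ has a weakly continuous version $\Psi(x_0,x_1)$ that is one-to-one in $x_1$ for each $x_0$. Then there is at most one admissible function.*

The condition on $\Psi$ concerns only the observed data. It asks that distinct values of $X_1$ carry different information about $B$, so a binary $B$ can satisfy it. It holds in Example 1, where $E[Y_0\mid A_0,A_1]=\{(1-\rho)A_0+A_1\}/3$.

When a regression of this kind is monotone, the shock has a closed form. Below, $F^{-1}$ denotes a quantile function.

**Theorem 2 (Reflection formula).** *Let $S=S(X)=E[b(B)\mid X]$ for an integrable $b(B)$. Let $F_s$ be the distribution function of $X_0$ given $S=s$, and assume that each $F_s$ is continuous. Define*

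$$
R=F_S^{-1}\{1-F_S(X_0)\}.\tag{4}
$$

1. ***Identification.*** *Suppose that $X$ has support $\mathbb R^2$, and that $S(\cdot)$ is continuous and strictly increasing in $x_1$. Then any admissible $r$ satisfies $r(X)=R$ almost surely.*
2. ***Existence.*** *If $B\in\{0,1\}$ and $b(B)=B$, then $(B,X_0,R)\overset d=(B,R,X_0)$, with no further assumption on the law of the data.*

In words, match subjects on their predicted baseline outcome. A subject at the 30th percentile of first treatments in her matched group has a second shock equal to that group's 70th percentile. In Example 1, (4) gives $R=3S-A_0=A_1-\rho A_0$. Part 2 says that with a binary anchor the symmetry (3) can always be achieved. What the model restricts is the shape of $R$ as a function of $X$.

Example 1 shows that (A2) cannot be dropped. The two most natural weakenings of the assumptions also fail.

**Proposition 1 (Sharpness).** *The causal effect of $X_0$ on $X_1$ is not identified in general if either*

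1. *exchangeability (3) is weakened to the changes-in-changes condition that $X_0$ and $r(X)$ have the same marginal law given $B$; or*
2. *"one-to-one" in Theorem 1 is weakened to "at most two-to-one".*

### 3.2 General Time-Varying Treatments

The general case requires sequential versions of the conditions in Theorem 1.

**(A3) Positivity.** $L_0$ has full support, and $\bar V_K$ has a strictly positive Lebesgue density given $L_0$. Each $q_t(\cdot\mid h,x)$ is weakly continuous in $(h,x)$. It has a strictly positive density $q_t(l\mid h,x)$ with respect to a fixed probability measure $\nu_t$ of full support.

**(A4) Relevance.** For all $t\ge1$ and $j$, the law of $B$ given $(H_t,X_t^j)=(h,x)$ has a weakly continuous version that is one-to-one in $x$ for each $h$.

For jointly normal data, (A4) says that $X_t^j$ has a nonzero coefficient in the regression of $B$ on $(H_t,X_t^j)$.

**Theorem 3 (Identification of all MTPs).** *Assume model (1) and (A1)–(A4).*

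1. ***Natural values.*** *The observed law determines every $f_t^j$, every $q_t$, and the law of $(L_0,B,\bar V_K)$. Hence it determines the law of the whole trajectory (1) under every MTP. If $Y_k$ is a coordinate of $X_k$, then $E[Y_k(g)]$ and all $\gamma_{tk}^g$ are identified without parallel trends.*

2. ***Blips under parallel trends.*** *Suppose that (2) holds. Then $m_t(H_t,X_t)=E[Y_{t+1}-Y_t\mid H_t,X_t]$. Let $\Lambda_t(\cdot\mid l_0,\bar v_t)$ be the law of $V_{t+1}$ given $(L_0,\bar V_t)$. Set $\mu_{k-1,k}(h,x,\bar v_{k-1})=m_{k-1}(h,x)$. For $t<k-1$, with $h'=(h,x,l)$, set*
$$
\begin{aligned}
\mu_{tk}(h,x,\bar v_t)=m_t(h,x)+\iint&\mu_{t+1,k}\Big(h',\,g_{t+1}\big(h',f_{t+1}(h',v)\big),\,(\bar v_t,v)\Big)\\
&\times q_t(dl\mid h,x)\,\Lambda_t(dv\mid l_0,\bar v_t).
\end{aligned}\tag{5}
$$
*Then $E[Y_k(g)]$ and the blips are identified through*
$$
\gamma^g_{tk}(H_t,X_t)=\mu_{tk}(H_t,X_t,\bar V_t)-\mu_{tk}\big(H_t,g_t(H_t,X_t),\bar V_t\big),\tag{6}
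$$
*where $V_s^j=r_s^j(H_s,X_s^j)$.*

Both terms of (6) use the subject's actual shocks. The usual iterated regressions in effect recompute the shocks from the *modified* treatments. They treat an imposed dose as evidence about the subject's type, and this causes the bias in Example 1.

One anchor serves for all $d$ variables and all time points. The theorem covers thresholds, shifts, and static and dynamic regimes. Model (1) uses the same shocks under every regime, but means and blips depend only on the law of each regime's trajectory. So those conclusions require only that $(L_0,B,\bar V_K)$ have the same law under every regime.

If memory is finite, the series can supply its own anchor.

**Corollary 1 (State dependence from four waves).** *Let $Z_t=\phi_t(Z_{t-1},W_t)$ for $t=2,3$, with each $\phi_t$ as in (A1). Suppose that $(Z_0,Z_1)$ has support $\mathbb R^2$ and that, given this pair, $(W_2,W_3)$ is exchangeable with a positive density. Suppose that the law of $Z_0$ given $(Z_1,Z_2,Z_3)$ is weakly continuous and one-to-one in its last argument. Then $\phi_2$ and $\phi_3$ are identified up to a common increasing relabeling of the shocks. With only $(Z_1,Z_2,Z_3)$ observed, they are not identified even in the Gaussian linear model.*

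### 3.3 Effects Within a Time Point

In (1), treatment responds to the current $L_t$ but only to past values of the other coordinates of $X$. A different relevance condition allows the coordinates of $X_t$ to affect one another. We continue to assume that a received treatment affects only later time points.

**Theorem 4 (Simultaneous variables).** *Replace the first equation in (1) by $X_t(g)=f_t(H_t(g),V_t)$, where $f_t(h,\cdot)$ is any bijection of $\mathbb R^d$. Assume that $f_t$ and its inverse $r_t$ are jointly continuous, and normalize $V_0=X_0$. Assume (A3), and that the vectors $V_0,\dots,V_K$ are exchangeable given $(L_0,B)$. For $t\ge1$, suppose that the law of $B$ given $(H_t,X_t)$ has a weakly continuous version that is at most two-to-one in the pair $(x_{t-1},x_t)$ when its other arguments are fixed. Then the conclusions of Theorem 3 hold, with $V_s=r_s(H_s,X_s)$.*

This condition calls for a richer anchor. For an example without covariates, let $U\in\mathbb R^d$ have a positive density, and let $B$ be $U$ plus independent normal noise. Let $V_t=U+\eta_t$ with independent spherical Student errors on $\kappa$ degrees of freedom. The law of $B$ given the shocks determines the posterior of $U$. Given the earlier shocks, it therefore determines the polynomial

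$$
u\mapsto(\kappa+|v_{t-1}-u|^2)(\kappa+|v_t-u|^2)
$$

up to a constant. Both factors are irreducible over $\mathbb R$, so unique factorization recovers the unordered pair $\{v_{t-1},v_t\}$.

## 4 Estimation

### 4.1 Nonparametric Estimation With Two Time Points

Formula (4) can be estimated without solving an integral equation.

> **Algorithm 1: Reflection estimator of $r(x)$ at $x=(x_0,x_1)$**
>
> 1. On a training sample, regress $b(B)$ on $X$ by any method to obtain $\hat S$.
> 2. From an independent sample of $N$ subjects, keep those with $|\hat S(X)-\hat S(x)|\le\lambda$.
> 3. Let $\hat F$ be the empirical distribution function of $X_0$ among those kept.
> 4. Return $\hat r(x)=\hat F^{-1}\{1-\hat F(x_0)\}$.

**Theorem 5 (Rate of convergence).** *Let $r$ be admissible, assume the conditions of Theorem 2(1), and let $s_0=S(x)$. Suppose that:*

* *near $s_0$, $S$ has a density that is bounded and bounded away from zero;*
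* *near $s_0$, $F_s(a)$ is Lipschitz in $s$ uniformly in $a$;*
* *$F_{s_0}$ has a positive derivative at $r(x)$;*
* *with probability tending to one, $|\hat S(x)-S(x)|\le\varepsilon_N$ and $P(|\hat S(X)-S(X)|>\varepsilon_N\mid\hat S)\le\varepsilon_N$.*

*If $\lambda\to0$, $\varepsilon_N/\lambda\to0$ and $N\lambda\to\infty$, then*

$$
\hat r(x)-r(x)=O_p\big\{\lambda+\varepsilon_N/\lambda+(N\lambda)^{-1/2}\big\}.
$$

For example, if $\varepsilon_N=N^{-a}$ with $0<a\le1/2$, then $\lambda=N^{-a/2}$ gives the rate $N^{-a/2}$. We do not claim that this rate is optimal.

### 4.2 G-Estimation and Exact Confidence Sets

For longer panels one can specify a parametric model $r_t^j(h,x;\psi)$ and compute the implied shocks $\bar V(\psi)$, as in g-estimation (Robins, 1994). Let $\pi$ be any permutation allowed by (A2), and let $w$ be any integrable function. The true value $\psi^*$ satisfies

$$
E\big[w\{L_0,B,\bar V(\psi^*)\}-w\{L_0,B,\pi\bar V(\psi^*)\}\big]=0 .
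$$

These equations involve no nuisance functions.

They also admit the standard randomization test (Lehmann and Romano, 2005, Section 15.2). Compute any statistic $J_0$ from the sample of $(L_0,B,\bar V(\psi))$. Obtain $J_1,\dots,J_M$ by repeatedly permuting each subject's shocks, independently and uniformly. At $\psi^*$, (A2) makes $J_0,\dots,J_M$ exchangeable. Hence

$$
\big\{\psi:\ \#\{0\le i\le M:J_i\ge J_0\}>\alpha(M+1)\big\}
$$

covers $\psi^*$ with probability at least $1-\alpha$ at every sample size. This does not use (A4), so coverage holds even when the anchor is weak.

## 5 Discussion and Future Work

Parallel trends tell us how outcomes respond to received treatment. An MTP also depends on how natural treatment responds, and Theorem 3 identifies this response from the same panel data.

The assumptions have real content. Stable selection excludes a confounder whose influence grows relative to the transitory noise. The variables in $X_t$ must be continuous. The later covariates $L_t$ must be independent of the anchor and the shocks given the past, and a covariate that violates this has to be moved into $X_t$.

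Our estimation theory is less complete than our identification theory, and we have not studied finite-sample performance. It remains open whether $E[Y_k(g)]$ can be estimated at the root-$N$ rate in the nonparametric model. Sharp bounds for discrete treatments and a sensitivity analysis for (A2) would also be useful.

## Appendix

### A.1 A Topological Lemma

We use one standard fact about degree. A proper continuous map of $\mathbb R^2$ extends to the sphere and so has an integer degree. If a point has finitely many preimages, the degree is the sum of the local degrees at those preimages, and it is zero if there are none (Hatcher, 2002, Section 2.2 and Proposition 2.30). An orientation-preserving local homeomorphism has local degree $+1$.

The invariance established in Step 2 below is a case of the theorem of Brown and Kister (1984). We include a direct proof.

**Lemma 1.** *Let $\tau$ be an orientation-preserving homeomorphism of $\mathbb R^2$ that preserves a probability measure $P$ of full support. Let $u:\mathbb R^2\to\mathbb R$ be continuous, and suppose that $u(\tau p)=u(p)$ only when $\tau p=p$. Then $\tau$ is the identity.*

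*Proof.* Replacing $u$ by $\arctan u$, we may take $u$ bounded. Define the open sets

$$
D=\{u\circ\tau>u\},\qquad D'=\{u\circ\tau<u\}.
$$

Their union $\Omega$ is the set of points moved by $\tau$, so $\tau\Omega=\Omega$. Suppose that $\Omega$ is nonempty. Then $P(\Omega)>0$. Since $\int(u\circ\tau-u)\,dP=0$, it follows that $P(D)>0$.

**Step 1: A patched map.** Let $\hat\tau$ equal $\tau$ on $D$ and the identity elsewhere. It equals $\tau$ on the closed set $\mathbb R^2\setminus D'$ and the identity on the closed set $\mathbb R^2\setminus D$. These sets cover the plane, so $\hat\tau$ is continuous. It is proper because $\hat\tau^{-1}(C)\subset C\cup\tau^{-1}(C)$ for every compact $C$. Let $n$ be its degree.

**Step 2: $D$ is invariant.** Let $p\in\Omega$. Its only possible preimages under $\hat\tau$ are the distinct points $p$ and $\tau^{-1}p$. The first is a preimage exactly when $p\in D'$, and the second exactly when $\tau^{-1}p\in D$. Near such a preimage, $\hat\tau$ coincides with the identity or with $\tau$, so its local degree is $+1$. Therefore

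$$
n=\mathbf 1_{D'}(p)+\mathbf 1_D(\tau^{-1}p)\qquad\text{for all }p\in\Omega .
$$

Integrating over $\Omega$ gives $nP(\Omega)=P(D')+P(\tau D)=P(\Omega)$, so $n=1$. The display now says that $p\in D$ if and only if $\tau^{-1}p\in D$. Thus $\tau D=D$.

**Step 3: Contradiction.** Invariance of $D$ and $P$ gives $\int_D(u\circ\tau-u)\,dP=0$. But the integrand is positive on $D$, and $P(D)>0$. ∎

### A.2 Proof of Theorem 1

**Step 1: Each admissible function defines a reflection.** For admissible $r$, the map $T_r(x)=(x_0,r(x))$ is a homeomorphism of $\mathbb R^2$. Let $\sigma(a,b)=(b,a)$, and set

$$
\sigma_r=T_r^{-1}\circ\sigma\circ T_r .
$$

Being conjugate to $\sigma$, the map $\sigma_r$ is an orientation-reversing involution. Its first coordinate is $r$.

By (3), $(B,\sigma_rX)\overset d=(B,X)$. So $\sigma_r$ preserves the law $P$ of $X$, and $\Psi\circ\sigma_r=\Psi$ almost everywhere. By continuity and full support, this equality holds everywhere.

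**Step 2: Two such reflections coincide.** Let $r$ and $r'$ be admissible, and set $\tau=\sigma_{r'}\circ\sigma_r$. Then $\tau$ preserves orientation, $P$ and $\Psi$. Let $u(x)=x_0$. If $u(\tau p)=u(p)$, then $\tau p$ and $p$ have the same first coordinate and the same value of $\Psi$. Since $\Psi$ is one-to-one in the second coordinate, $\tau p=p$.

By Lemma 1, $\tau$ is the identity, so $\sigma_{r'}=\sigma_r$. Comparing first coordinates gives $r'=r$. ∎

### A.3 Proof of Theorem 2

**Step 1: Identification.** Let $(V_0,V_1)=T_r(X)$. As in A.2, $S\circ\sigma_r=S$ everywhere, so $\tilde S=S\circ T_r^{-1}$ is symmetric. It is strictly increasing in its second argument, and hence in both.

Since $S=\tilde S(V_0,V_1)$ is symmetric, for almost every $s$ the pair $(V_0,V_1)$ is exchangeable given $S=s$. Both of its marginals are then $F_s$, and it lies on the level set $\{\tilde S=s\}$. If $(v,v')$ belongs to this set, then on the set $V_0\le v$ holds exactly when $V_1\ge v'$. Continuity of $F_s$ gives $F_s(v)=1-F_s(v')$. Thus

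$$
F_S(X_0)+F_S\{r(X)\}=1\quad\text{almost surely}.\tag{7}
$$

Since $V_1$ has conditional law $F_S$, we have $V_1=F_S^{-1}\{F_S(V_1)\}=R$ almost surely.

**Step 2: Existence.** Given $S$, the variable $\xi=F_S(X_0)$ is uniform. Almost surely, $(X_0,R)=(F_S^{-1}(\xi),F_S^{-1}(1-\xi))$, so this pair is exchangeable given $S$. As $S=P(B=1\mid X)$, $B$ is independent of $X$ given $S$ (Rosenbaum and Rubin, 1983). The pair is therefore exchangeable given $(S,B)$, which proves the claim. ∎

### A.4 Proof of Proposition 1

**Part 1.** Let $B$ be uniform on $\{0,1\}$, and let $X_0,X_1$ be independent $N(B,1)$ given $B$. The conditions of Theorem 1 hold. The function $r(x)=x_1$ is admissible and represents no effect. We construct another structural function $f$ whose shock has the same conditional marginals.

Choose continuous, compactly supported functions $e_1,e_2$ such that the $2\times2$ matrix $E[e_i(X_0)\mid B=b]$ is invertible. Choose a third, $e_0\not\equiv0$, with support disjoint from theirs. With $\Phi$ the standard normal distribution function, consider the equations

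$$
E\big[\Phi\{v+\varepsilon e_0(X_0)+\alpha_1e_1(X_0)+\alpha_2e_2(X_0)-b\}\mid B=b\big]=\Phi(v-b),\qquad b=0,1 .
$$

They hold at $\varepsilon=0$, $\alpha=0$, where the Jacobian in $\alpha$ is invertible. By the implicit function theorem and compactness, they have a smooth solution $\alpha(v,\varepsilon)$ for $|v|\le1$ and small $|\varepsilon|$, with $\alpha(v,0)=0$.

Take a smooth $\chi$ with compact support in $(-1,1)$ and $\chi(0)=1$. Set $f(x_0,v)=v$ for $|v|\ge1$, and otherwise set

$$
f(x_0,v)=v+\varepsilon\chi(v)e_0(x_0)+\sum_{i=1}^2\alpha_i\{v,\varepsilon\chi(v)\}e_i(x_0).
$$

Then $\partial_vf=1+O(\varepsilon)$ uniformly, so (A1) holds for small $\varepsilon\neq0$. Define $V_1'$ by $X_1=f(X_0,V_1')$. By construction,

$$
P(V_1'\le v\mid B=b)=\Phi(v-b)=P(X_0\le v\mid B=b).
$$

But $f(x_0,0)$ varies with $x_0$. This is a fixed quantile of the counterfactual $f(x_0,V_1')$, so $X_0$ affects the law of $X_1$ in the second model.

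**Part 2.** Let $B$ be uniform on $\{1,2\}$, and let $X_0,X_1$ be independent $N(0,B)$ given $B$. Then $P(B=2\mid X)$ is strictly increasing in $X_0^2+X_1^2$, so $\Psi$ is at most two-to-one in $x_1$. Every function

$$
r_c(x)=cx_0+\sqrt{1-c^2}\,x_1,\qquad |c|<1,
$$

is admissible. The implied causal slope $-c/\sqrt{1-c^2}$ ranges over $\mathbb R$. ∎

### A.5 Proof of Theorem 3

Consider two models that satisfy the assumptions and have the same observed law $P$. Denote their inverse functions by $r$ and $r'$. In each model the shocks are functions of the observed data.

**Step 1: Removing the covariates.** By (1), the joint law of $(L_0,B,\bar V_K,L_1,\dots,L_t)$ is

$$
P(dl_0,db,d\bar v_K)\prod_{s<t}q_s(l_{s+1}\mid h_s,x_s)\,\nu_s(dl_{s+1}),
$$

where $(h_s,x_s)$ is a homeomorphic function of $(\bar l_s,\bar v_s)$. By (A3), $(H_t,X_t)$ has full support. The weakly continuous kernels $q_t$ are therefore the same in both models, and we may use the same $\nu_t$ and the same densities for both.

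Define a law $Q_t$ by

$$
\frac{dQ_t}{dP}=\prod_{s<t}q_s(L_{s+1}\mid H_s,X_s)^{-1}.
$$

In either model, $Q_t$ leaves the law of $(L_0,B,\bar V_K)$ unchanged and makes $(L_1,\dots,L_t)$ independent of it. The weight is a positive function of $H_t$. So the law of $B$ given $(H_t,X_t^j)$ is the same under $Q_t$ as under $P$.

**Step 2: Induction on time.** By normalization, $r_0=r_0'$. Suppose that $r_s=r_s'$ for all $s<t$, so that both models have the same $\bar V_{t-1}$. Fix $j$. Let $C$ consist of $\bar L_t$ and all entries of $\bar V_{t-1}$ other than $V_{t-1}^j$. Then $H_t=h(C,V_{t-1}^j)$ for a homeomorphism $h$ common to both models.

Consider the law under $Q_t$ of $(B,V_{t-1}^j,X_t^j)$ given $C=c$. For almost every $c$, it has three properties.

* The pair $(V_{t-1}^j,X_t^j)$ has support $\mathbb R^2$. This is because it is a homeomorphic image of $(V_{t-1}^j,V_t^j)$, which has a positive density.
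* The law of $B$ given that this pair equals $(v,x)$ is the version in (A4), evaluated at $(h(c,v),x)$. It is continuous, and one-to-one in $x$.
* Both $(v,x)\mapsto r_t^j(h(c,v),x)$ and its primed counterpart are admissible. Indeed, by Step 1 and (A2), swapping the last two entries of $(C,B,V_{t-1}^j,V_t^j)$ preserves its law under $Q_t$ in each model.

By Theorem 1, the two functions agree for almost every $c$. Such $c$ are dense, so continuity gives $r_t^j=r_t'^j$ everywhere. This holds for each $j$ and completes the induction.

The functions $f_t$ are thus identified. The shocks are known functions of the data, so the law of $(L_0,B,\bar V_K)$ is identified as well. Model (1) then determines the joint law of the shocks and the trajectory under any regime. Under $g^{(t)}$ and $g^{(t+1)}$, the trajectory includes the observed $(H_t,X_t)$. So the blips of any coordinate of $X_k$ are identified. This proves part 1.

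**Step 3: The blip formula.** Taking $\tilde g=g^{(K+1)}$ in (2) identifies $m_t$ almost everywhere. Continuity and full support identify it everywhere.

For $\tilde g=g^{(s)}$, let $\mathcal F_t$ be the $\sigma$-field generated by $(\bar L_t(\tilde g),\bar V_t)$. By (A1), it is also generated by $(H_t(\tilde g),\bar X_t(\tilde g))$. We claim that, whenever $s\le t+1$,

$$
E\big[Y_k(\tilde g)-Y_t(\tilde g)\mid\mathcal F_t\big]=\mu_{tk}\big(H_t(\tilde g),X_t^+(\tilde g),\bar V_t\big).\tag{8}
$$

For $t=k-1$, this is (2). Suppose it holds at $t+1$, and split the left side of (8) at $Y_{t+1}(\tilde g)$. By (2), the first increment contributes $m_t$. By the induction hypothesis, the remainder contributes the conditional mean of $\mu_{t+1,k}$. Given $\mathcal F_t$, the variables $L_{t+1}(\tilde g)$ and $V_{t+1}$ are independent, with laws $q_t$ and $\Lambda_t$. Since $\tilde g$ follows $g$ at time $t+1$, that conditional mean is the integral in (5). This proves (8). The choice of version of $\Lambda_t$ is immaterial, because the law of $(L_0,\bar V_t)$ does not depend on the regime.

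Finally, apply (8) with $s=t+1$ and with $s=t$. In both cases $Y_t(\tilde g)=Y_t$, and $\mathcal F_t$ is generated by $(H_t,X_t)$. The received values at time $t$ are $X_t$ and $g_t(H_t,X_t)$, respectively. Subtracting gives (6). ∎

### A.6 Proof of Corollary 1

Apply Theorem 1 conditionally on $Z_1=z_1$, with $B=Z_0$ and $X=(Z_2,Z_3)$. It identifies the admissible function

$$
r(z_1,z_2,z_3)=\phi_2\{z_1,\phi_3^{-1}(z_2,z_3)\}
$$

for almost every $z_1$, and hence for every $z_1$ by continuity. Relabel the shocks so that $\phi_2(0,w)=w$. Then $\phi_3^{-1}(z_2,\cdot)=r(0,z_2,\cdot)$ and $\phi_2(z_1,w)=r\{z_1,0,\phi_3(0,w)\}$.

For the last claim, let $(Z_1,Z_2,Z_3)$ be centered, normal and nondegenerate, and take any $\rho\in\mathbb R$. Set

$$
W_2=Z_2-aZ_1,\qquad W_3=c(Z_3-\rho Z_2).
$$

Choose $c>0$ to equate their variances given $Z_1$, and then choose $a$ to equate their means given $Z_1$. The pair is now exchangeable given $Z_1$. So every causal slope $\rho$ fits the data. ∎

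### A.7 Proof of Theorem 4

Only Step 2 of A.5 changes. Take $C=(\bar L_t,\bar V_{t-2})$, and consider the pair $(V_{t-1},X_t)\in\mathbb R^{2d}$ given $C=c$ under $Q_t$.

For almost every $c$, the construction in Step 1 of A.2 gives continuous involutions $\sigma_r$ and $\sigma_{r'}$ of $\mathbb R^{2d}$. Both preserve the conditional law $\Psi$ of $B$, and $\Psi$ is at most two-to-one. The fixed set of each involution is the image of the diagonal under a homeomorphism of $\mathbb R^{2d}$, so it is closed and nowhere dense.

If $p$ lies in neither fixed set, then $\sigma_rp$ and $\sigma_{r'}p$ both differ from $p$ and share its value of $\Psi$. They must therefore be equal. Such points are dense, so $\sigma_r=\sigma_{r'}$. Comparing the first $d$ coordinates, and using continuity in $c$, gives $r_t=r_t'$. ∎

### A.8 Proof of Theorem 5

**Step 1: The identity at $x$.** By (7) and full support, $F_{S(y)}(y_0)+F_{S(y)}\{r(y)\}=1$ for a dense set of $y$. The left side is continuous at $x$. Hence $F_{s_0}\{r(x)\}=1-F_{s_0}(x_0)$.

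**Step 2: The error in $\hat F$.** Condition on a training sample for which the two bounds on $\hat S$ hold. Define

$$
I=\{|S-s_0|\le\lambda\},\qquad \hat I=\{|\hat S(X)-\hat S(x)|\le\lambda\}.
$$

Their symmetric difference is contained in

$$
\{|\hat S(X)-S|>\varepsilon_N\}\ \cup\ \{\lambda-2\varepsilon_N\le|S-s_0|\le\lambda+2\varepsilon_N\},
$$

which has probability $O(\varepsilon_N)$. Also, $P(I)$ is of exact order $\lambda$. Uniformly in $a$, therefore,

$$
P(X_0\le a\mid\hat I)=P(X_0\le a\mid I)+O(\varepsilon_N/\lambda)=F_{s_0}(a)+O(\lambda+\varepsilon_N/\lambda).
$$

With probability tending to one, the number of subjects kept is of order $N\lambda$. Given which subjects are kept, their data are independent draws from $P(\cdot\mid\hat I)$. The Dvoretzky–Kiefer–Wolfowitz inequality now gives

$$
\Delta:=\sup_a|\hat F(a)-F_{s_0}(a)|=O_p\big\{\lambda+\varepsilon_N/\lambda+(N\lambda)^{-1/2}\big\}.
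$$

**Step 3: Inversion.** Let $c>0$ be the derivative of $F_{s_0}$ at $r(x)$. By Step 1, $1-\hat F(x_0)$ is within $\Delta$ of $F_{s_0}\{r(x)\}$. For small $\Delta$, moving the argument of $F_{s_0}$ a distance $5\Delta/c$ from $r(x)$ changes its value by more than $2\Delta$. Hence

$$
\hat F\{r(x)-5\Delta/c\}<1-\hat F(x_0)<\hat F\{r(x)+5\Delta/c\}.
$$

It follows that $|\hat r(x)-r(x)|\le5\Delta/c$ with probability tending to one. ∎
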